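# Multivariate Super-Resolution without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a nonnegative measure of mass at most one in $d$ dimensions, using the convex program that asks only for a nonnegative measure consistent with a blurred image. We show that this program achieves super-resolution whenever the support is *$\nu$-porous on lines*. This condition allows supports of dimension arbitrarily close to $d$. For Gaussian blur sampled on any product grid of $M^d$ pixels in the unit cube, and for the ideal low-pass filter, exact data give error $O(M^{-1-\nu^2/5})$ in the generalized Wasserstein distance. For arbitrary images no method improves on order $1/M$. For every integrable point-spread function with nonzero integral, rescaled to width $1/\Omega$ and observed on all of $\mathbb R^d$ with $L^1$ noise $\delta$, the error is $O(\delta+\Omega^{-1}(\log 1/\delta)^{-\nu^2/5})$. For low-pass and band-limited blur, the order $\nu^2$ in these exponents is optimal as $\nu\to0$. For band-limited blur, the worst-case error over a dilation-invariant class of supports can tend to zero with the noise if and only if the class is uniformly porous on lines.

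**Keywords.** Super-resolution, nonnegative measures, generalized Wasserstein distance, porosity on lines, dual certificates

## 1 Introduction

An imaging device blurs the scene in front of it, and detail below a certain scale is lost. Super-resolution tries to restore this detail from prior knowledge of the scene. In microscopy and astronomy, one piece of prior knowledge is always available: light intensities are nonnegative.

Donoho, Johnstone, Hoch and Stern [8] showed that nonnegativity helps for nearly black discrete objects. For point sources, it removes the separation condition needed for signed measures [4]. This was developed in one dimension in [15, 10], in two dimensions in [9], and in all dimensions by Kurmanbek and Robeva [12]. They show that $(2K+1)^d$ pixels determine $K$ sources when the point-spread function factorizes into Tchebychev systems. Noise amplification for closely spaced point sources is studied in [13], and in any dimension in [7].

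These results all count sources. For a non-atomic image, the error bounds of [9, 12] contain the distance to a measure with fewer than $M/2$ atoms, where $M$ is the number of pixels per axis. If the image is spread evenly over a set of dimension $s>1$, that distance is at least of order $M^{-1/s}$. This exceeds the error $1/M$ with which low-pass data determine *every* image [5]. To our knowledge, nonnegativity was not known to give super-resolution for such images.

We show that it does. The obstruction to super-resolution turns out to be the presence of approximate line segments in the support, whatever the size of the support.

### Mathematical setup

The image is a nonnegative Borel measure $\mu$ of mass at most one. We observe $Y$ with $\|Y-\Phi\mu\|\le\delta$, where $\Phi$ is the imaging operator. As in [9, 12], we solve the feasibility program

$$\textit{find a finite nonnegative Borel measure }\hat\mu\textit{ such that }\|Y-\Phi\hat\mu\|\le\delta. \tag{1.1}$$

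Write $\mathbb I=[0,1]$, and let $\mathcal F$ be the Fourier transform with kernel $e^{-i\xi\cdot t}$. We consider three imaging operators.

- **(G) Gaussian pixels.** Measures live on $\mathbb I^d$, and $\Psi(x)=e^{-x^TBx}$ with $B$ positive definite. The data are $\int\Psi(x-t)\,d\mu(t)$ for $x\in X_1\times\dots\times X_d$, where each $X_i\subset\mathbb I$ is any set of $M$ points.
- **(L) Ideal low-pass filter.** Measures live on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $M$ is odd. The data are the $M^d$ Fourier coefficients with $|k_i|\le(M-1)/2$.
- **(F) Full image.** Measures live on $\mathbb R^d$, and $\Phi\mu=\Psi_\Omega*\mu$, where $\Psi_\Omega(x)=\Omega^d\Psi(\Omega x)$ and $\Omega\ge1$. The norm is that of $L^1(\mathbb R^d)$. We assume that $\Psi\in L^1$ and that $\mathcal F\Psi$ has no zero in the closed unit ball. After a dilation, this holds whenever $\int\Psi\neq0$.

We call $\Psi$ *band-limited* if $\mathcal F\Psi$ has compact support, as for the Airy pattern. We measure error in the generalized Wasserstein distance with Euclidean cost, in its dual form [14]:

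$$d_{GW}(\mu,\hat\mu)=\sup\Big\{\int f\,d(\hat\mu-\mu):\ |f|\le1,\ \operatorname{Lip}f\le1\Big\}.$$

**Definition 1.1 (Porosity on lines [6]).** Let $0<\nu\le1/2$. A nonempty closed set $E\subset\mathbb R^d$ is *$\nu$-porous on lines from scale $a$ to scale $b$* if every line segment of length $R\in[a,b]$ contains a point at distance at least $\nu R$ from $E$. On $\mathbb T^d$, the condition is imposed on the periodic lift of $E$.

Any $K$ points are $\frac1{2K}$-porous on lines at all scales, however close together they are. If $S\subset\mathbb R$ is $\nu$-porous, then $S^d$ is $\nu/\sqrt d$-porous on lines, because some coordinate projection of a segment keeps a fraction $1/\sqrt d$ of its length. Taking $S$ to be a Cantor set with small gaps gives examples of dimension arbitrarily close to $d$. A line segment is not porous on lines. Throughout,

$$\varepsilon=\nu^2/5.$$

### Summary of results

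Section 2 treats exact data. Theorem 2.1 shows that, in models (G) and (L), every solution of (1.1) is within $CM^{-1-\varepsilon}$ of $\mu$ if the support of $\mu$ is $\nu$-porous on lines. The program is given neither the support nor $\nu$. Proposition 2.5 shows that in model (L) no method can replace $\varepsilon$ by more than a constant times $\nu^2$, for small $\nu$.

Section 3 treats noise in model (F), where the point-spread function need not factorize. Theorem 3.1 gives a gain of $(\log1/\delta)^{\varepsilon}$ over the resolution $1/\Omega$ of the device. For band-limited blur, Theorem 3.2 shows that porosity on lines is also necessary within dilation-invariant classes. Proposition 3.3 shows that the order $\nu^2$ is again optimal.

The upper bounds come from one construction of dual certificates, Proposition 2.2. We take from Cohen's higher-dimensional fractal uncertainty principle [6], which extends [3], both Definition 1.1 and the strategy of turning a plurisubharmonic weight into band-limited functions by Hörmander's theorem. Our weight is built differently: it vanishes on $E$ and becomes steeper at each finer scale. In one complex variable, the link between lower bounds for Green functions and polynomial approximation is known [2]. Our lower-bound examples use iterated polynomials, in the spirit of [1].

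All proofs are in the appendices.

## 2 The noiseless case

**Theorem 2.1 (Noiseless measurements).** *Consider model (G) or (L) with $\delta=0$. Suppose that $\mu$ is supported on a set that is $\nu$-porous on lines from scale $M^{-1-\varepsilon}$ to scale $1$. Then every solution $\hat\mu$ of program (1.1) satisfies*

$$d_{GW}(\mu,\hat\mu)\le C\,M^{-1-\varepsilon}.$$

*The constant depends only on $d$, $\nu$ and, in model (G), the matrix $B$.*

Without an assumption on the support, no $M^d$ linear measurements can do better than order $1/M$. Indeed, some signed measure of total variation one on a grid of $(M+1)^d$ points has zero data. Testing it against disjoint tent functions shows that its positive and negative parts are at distance at least $1/(2M+2)$. For a factorizing point-spread function, the same argument applies to $M+1$ points on one axis-parallel segment.

The proof uses a pair of dual certificates. Put $h=\hat\mu-\mu$. If $|f-g|\le Q$ everywhere, then nonnegativity of both measures gives

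$$\int f\,dh\le\int g\,dh+\int Q\,d(\hat\mu+\mu)=\int(g+Q)\,dh+2\int Q\,d\mu. \tag{2.1}$$

We therefore want $g$ and $Q$ to be visible to the device, and $Q$ to be small on the support of $\mu$. Elsewhere $Q$ may be very large.

Let $\mathcal B_n$ denote the real, bounded, continuous functions on $\mathbb R^d$ whose spectrum lies in the closed ball of radius $n$.

**Proposition 2.2 (Existence of dual certificates).** *There are $n_0=n_0(d,\nu)$ and $C=C(d)$ with the following property. Let $n\ge n_0$, and let $E\subset\mathbb R^d$ be $\nu$-porous on lines from scale $n^{-1-\varepsilon}$ to scale $1$. For every $f$ with $|f|\le1$ and $\operatorname{Lip}f\le1$, there are $g,Q\in\mathcal B_n$ such that*

$$|f-g|\le Q\ \text{ on }\mathbb R^d,\qquad Q\le Cn^{-1-\varepsilon}\ \text{ on }E,\qquad \|g\|_\infty+\|Q\|_\infty\le e^n.$$

***Outline of the proof of Proposition 2.2.*** Write $z=x+iy\in\mathbb C^d$. A bounded function of bandwidth $n$ grows at most like $e^{n|y|}$, so the slope of its logarithm in $y$ limits the detail it can carry. Each hole in $E$ lets us increase this slope along the lines through the hole, at the price of large values inside the hole. Lemma 2.3 compounds these gains over all scales. Lemma 2.4 then produces functions of bandwidth much less than $1/\rho$ that agree closely on $E$ with bumps of width $\rho$. Their squares give the certificates.

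In both lemmas, $J\ge1$ is an integer, $\rho=4^{-J}$, and $E$ is $\nu$-porous on lines from scale $\rho$ to scale $1$.

**Lemma 2.3 (A steep weight).** *There is a continuous plurisubharmonic function $u$ on $\mathbb C^d$ such that*

1. *$0\le u(z)\le|y|+3$ everywhere;*
2. *$u(z)\ge\rho^{-\varepsilon}|y|$ when $|y|\le\rho/2$;*
3. *$u(z)\le7\rho^{-\varepsilon}|z-t|^{1/2}$ when $t\in E$ and $|z-t|\le1$.*

Fix a Schwartz function $G$ with $G(0)=1$ whose Fourier transform is even, nonnegative, positive at the origin and supported in the unit ball. Set

$$q_a(t)=G(t-a)\,G\Big(\frac{t-a}\rho\Big),\qquad \Lambda=24d\,\rho^{\varepsilon-1}\log(1/\rho).$$

**Lemma 2.4 (Narrow bumps of small bandwidth).** *For every $a\in\mathbb R^d$ there is $p_a\in\mathcal B_{\Lambda+1}$ such that, with $C=C(d)$,*

$$|p_a(t)|\le \frac{Ce^{4\Lambda}}{(1+|t-a|)^{d+1}}\quad(t\in\mathbb R^d),\qquad |p_a(t)-q_a(t)|\le \frac{C\rho^{2d}}{(1+|t-a|)^{d+1}}\quad(t\in E).$$

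The next proposition applies to every method, including one that knows the support.

**Proposition 2.5 (Optimal order of the exponent).** *There are absolute constants $\nu_0,c,C_0>0$ with the following property. For each $\nu\le\nu_0$ there is a set $E\subset\mathbb T^d$ that is $\nu$-porous on lines at all scales up to $1$. For every odd $M$, this set carries nonnegative measures $\mu,\mu'$ of mass at most one that have the same data in model (L) and satisfy*

$$d_{GW}(\mu,\mu')\ge c\,M^{-1-C_0\nu^2}.$$

## 3 The noisy case

In this section we work in model (F). We also allow a small amount of mass outside the porous set.

**Theorem 3.1 (Noisy measurements).** *Let $n\ge1$ and $\delta\le e^{-2n}$. Suppose that $E$ is $\nu$-porous on lines from scale $n^{-\varepsilon}/\Omega$ to scale $n/\Omega$, and that $\mu(\mathbb R^d\setminus E)\le\delta$. Then every solution of program (1.1) satisfies*

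$$d_{GW}(\mu,\hat\mu)\le C\Big(\delta+\frac{n^{-\varepsilon}}\Omega\Big),$$

*where $C$ depends only on $d$, $\nu$ and $\Psi$. In particular, if $E$ is $\nu$-porous on lines at all scales and $0<\delta\le e^{-2}$, then*

$$d_{GW}(\mu,\hat\mu)\le C\big(\delta+\Omega^{-1}(\log1/\delta)^{-\varepsilon}\big).$$

For band-limited blur, the geometric hypothesis cannot be weakened in a scale-invariant way.

**Theorem 3.2 (Characterization).** *Let $\Psi$ be band-limited. Let $\mathcal E$ be a family of nonempty closed subsets of $\mathbb R^d$ that is invariant under $E\mapsto\lambda E$ for all $\lambda>0$. Exactly one of the following holds.*

1. *For some $\nu>0$, every $E\in\mathcal E$ is $\nu$-porous on lines at all scales. Theorem 3.1 then applies, and the worst-case error of (1.1) over $\mathcal E$ tends to zero with $\delta$.*
2. *For every $\Omega\ge1$ and $\delta>0$, some $E\in\mathcal E$ carries nonnegative measures $\mu,\mu'$ of mass at most one such that*
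$$\|\Psi_\Omega*(\mu-\mu')\|_{L^1}\le\delta\qquad\text{and}\qquad d_{GW}(\mu,\mu')\ge c/\Omega.$$
*Here $c>0$ depends only on $\Psi$.*

Thus, if any method super-resolves such a class, then nonnegativity alone does so, with a gain of at least a power of $\log(1/\delta)$. A power of $\log(1/\delta)$ is also the most one can expect.

**Proposition 3.3 (Optimal order of the exponent under noise).** *Let $\Psi$ be band-limited, and let $\nu_0,C_0$ be as in Proposition 2.5. For $\nu\le\nu_0$, $\Omega\ge1$ and $0<\delta\le e^{-2}$, there is a compact set that is $\nu$-porous on lines at all scales and carries nonnegative measures $\mu,\mu'$ of mass at most one with*

$$\|\Psi_\Omega*(\mu-\mu')\|_{L^1}\le\delta,\qquad d_{GW}(\mu,\mu')\ge c\,\Omega^{-1}(\log1/\delta)^{-C_0\nu^2}.$$

*Here $c>0$ depends only on $\Psi$.*

## 4 Discussion

Program (1.1) was known to need no separation between point sources. We have shown that it needs no sparsity either. It improves on the resolution of the device for all images porous on lines, with an exponent $\nu^2/5$ that is independent of the dimension.

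The gain is modest. We have not estimated the constants, and we give no algorithm for solving (1.1). For band-limited blur, Proposition 3.3 shows that improving the resolution by a large factor requires extremely small noise.

Several questions remain open. Theorem 2.1 covers Gaussian and low-pass blur, but not arbitrary tensor products of Tchebychev systems. We have not proved that the order $\nu^2$ is optimal in model (G). Finally, Theorem 3.2 concerns dilation-invariant classes, and it would be interesting to characterize the individual sets that can be super-resolved.

## A Proof of Lemma 2.3

**One hole.** For $b\in\mathbb R^d$ and $0<r\le1$, put

$$w(z)=r^2-\sum_{j=1}^d(z_j-b_j)^2,\qquad \phi_{b,r}(z)=\big|\operatorname{Re}\sqrt{w(z)}\big|.$$

This is the growth rate of the classical band-limited function $\cosh\sqrt w$.

The function $|\operatorname{Re}\sqrt{\cdot}|$ on $\mathbb C$ is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic, and $\phi_{b,r}$ is plurisubharmonic. Also, $\phi_{b,r}$ vanishes at real points with $|x-b|\ge r$.

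Writing $X=x-b$ and $\sqrt w=\alpha+i\beta$, we have

$$\alpha^2-\beta^2=r^2+|y|^2-|X|^2,\qquad|\alpha\beta|=|X\cdot y|. \tag{A.1}$$

We need three estimates.

*Upper bound.* If $\alpha^2>r^2+|y|^2$, then $|\beta|>|X|$ and $|\alpha|>|y|$, contradicting the second identity in (A.1). Hence

$$\phi_{b,r}(z)^2\le r^2+|y|^2. \tag{A.2}$$

*Lower bound on lines through the hole.* Suppose that $y\ne0$ and $X=sy/|y|$ with $s\in\mathbb R$. Then $\alpha\neq0$, since otherwise (A.1) would give $s=0$ and $-\beta^2=r^2+|y|^2$. Eliminating $\beta$ gives

$$(\alpha^2-|y|^2)(\alpha^2+s^2)=r^2\alpha^2.$$

By (A.2), it follows that $1-|y|^2/\alpha^2\ge r^2/(r^2+|y|^2+s^2)$. Equivalently,

$$\phi_{b,r}(z)^2\ge|y|^2\Big(1+\frac{r^2}{|y|^2+s^2}\Big). \tag{A.3}$$

*Equicontinuity.* Let $T\ge1$, $|y|,|y'|\le T$ and $\eta=|z-z'|\le1$. Put $w=w(z)$ and $w'=w(z')$, so that $|w-w'|\le3\eta(|X|+T)$.

Choose square roots $\zeta,\zeta'$ of $w,w'$ with $|\zeta-\zeta'|\le|\zeta+\zeta'|$. Then $|\zeta|\le|\zeta+\zeta'|$ as well, so

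$$|\zeta-\zeta'|\le\min\big\{|w-w'|^{1/2},\ |w-w'|/|w|^{1/2}\big\}.$$

Use the first bound if $|X|\le2T$. Otherwise use the second, noting that $|w|\ge|X|^2-T^2-1\ge|X|^2/2$. In both cases,

$$|\phi_{b,r}(z)-\phi_{b,r}(z')|\le7\sqrt{T\eta}. \tag{A.4}$$

**One scale.** For $0\le j\le J$, let $R_j=4^{-j}$ and

$$v_j=\sup\{\phi_{b,\nu R_j}:\ \operatorname{dist}(b,E)\ge\nu R_j\}.$$

By (A.2) and (A.4), $v_j$ is finite and continuous, and hence plurisubharmonic. It vanishes on $E$, and (A.2) gives

$$v_j\le\sqrt{1+\nu^2}\,|y|\qquad\text{for }|y|\ge R_j. \tag{A.5}$$

Now let $y\neq0$, and apply porosity to the segment of length $R_j$ centered at $x$ in the direction $y$. This gives an admissible center $b$ for which (A.3) holds with $|s|\le R_j/2$. Therefore

$$v_j\ge\sqrt{1+2\nu^2}\,|y|\qquad\text{for }|y|\le R_j/2. \tag{A.6}$$

**All scales.** Let $A=4^\varepsilon$. Since $\nu\le1/2$,

$$\log\frac{1+2\nu^2}{1+\nu^2}\ge\frac{\nu^2}{1+2\nu^2}\ge\frac{2\nu^2}3\ge2\varepsilon\log4.$$

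Thus $A^2(1+\nu^2)\le1+2\nu^2$. Define

$$u(z)=\max\big\{A^jv_j(z):\ j=0,\text{ or }1\le j\le J\text{ and }|y|<2R_j\big\}.$$

On the shell $R_j\le|y|<2R_j=R_{j-1}/2$, the index $j-1$ takes part in the maximum, and (A.5) and (A.6) give $A^jv_j\le A^{j-1}v_{j-1}$. So the $j$th term is redundant near the place where it is dropped. Locally, $u$ is therefore the maximum of a fixed finite family of continuous plurisubharmonic functions.

It remains to check the three properties.

1. By (A.2), $v_0\le|y|+1$. For $j\ge1$ and $|y|<2R_j$, we have $A^jv_j\le3A^jR_j\le3$.
2. This follows from (A.6) with $j=J$, since $A^J=\rho^{-\varepsilon}$.
3. This follows from (A.4) with $T=1$, since each $v_j$ vanishes on $E$. ∎

## B Proof of Lemma 2.4

We use Hörmander's theorem [11, Theorem 4.4.2], translated to the center $a$. It states that if $\varphi$ is plurisubharmonic on $\mathbb C^d$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial s=\omega$ has a solution with

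$$\int|s|^2e^{-\varphi}(1+|z-a|^2)^{-2}\le\int|\omega|^2e^{-\varphi}.$$

The function $G$ is entire, and $|G(z)|\le C_k(1+|z|)^{-k}e^{|y|}$ for every $k$. Put $G_a(z)=G((z-a)/\rho)$. Choose a smooth cutoff $0\le\chi(y)\le1$ that equals $1$ for $|y|\le\rho/4$, vanishes for $|y|\ge\rho/2$, and satisfies $|\nabla\chi|\le C/\rho$.

The form $\omega=\bar\partial(\chi G_a)=G_a\bar\partial\chi$ satisfies $\int|\omega|^2\le C\rho^{2d-2}\le C$. On its support, Lemma 2.3 gives

$$\Lambda u\ge\Lambda\rho^{1-\varepsilon}/4=6d\log(1/\rho).$$

Taking $\varphi=2\Lambda u$, we obtain $s$ such that $P=\chi G_a-s$ is entire and

$$\int|s|^2e^{-2\Lambda u}(1+|z-a|^2)^{-2}\le C\rho^{12d}. \tag{B.1}$$

*Global bound.* Since $u\ge0$, the same weighted integral of $|P|^2$ is at most $C$. The mean value inequality on unit balls and Lemma 2.3(1) give

$$|P(z)|\le Ce^{\Lambda(|y|+4)}(1+|z-a|)^2.$$

By the Paley–Wiener–Schwartz theorem, $P|_{\mathbb R^d}$ has spectrum in the ball of radius $\Lambda$. So does its real part.

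*Bound on $E$.* Let $t\in E$. On the complex ball of radius $\rho^4$ about $t$, the function $s=G_a-P$ is holomorphic. On this ball, Lemma 2.3(3) gives

$$\Lambda u\le7\Lambda\rho^{2-\varepsilon}\le C\rho\log(1/\rho)\le C.$$

The ball has volume $c\rho^{8d}$, so the mean value inequality and (B.1) give

$$|G_a(t)-P(t)|\le C\rho^{2d}(1+|t-a|)^2.$$

The function $p_a(t)=G(t-a)\operatorname{Re}P(t)$ now has the required properties, because $G$ is real on $\mathbb R^d$ and decays rapidly. ∎

## C Proof of Proposition 2.2

For large $n$, choose $\rho=4^{-J}\in[n^{-1-\varepsilon},4n^{-1-\varepsilon})$ with $J\geq1$. Then

$$\Lambda\le Cn^{1-\varepsilon^2}\log n. \tag{C.1}$$

All sums below run over $a\in\rho\mathbb Z^d$.

The spectrum of $q_0^2$ lies in the ball of radius $4/\rho$. This ball contains no nonzero point of the dual lattice $(2\pi/\rho)\mathbb Z^d$. By Poisson summation,

$$\sum_aq_a(t)^2=\kappa:=\int G(\rho x)^2G(x)^2\,dx\qquad\text{for all }t.$$

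The number $\kappa$ lies between positive constants depending only on $d$. By the decay of $G$, we also have $\sum_aq_a(t)^2|t-a|^2\le C\rho^2$.

With $p_a$ from Lemma 2.4, define

$$W=\frac1\kappa\sum_ap_a^2,\qquad D(t)=\frac1\kappa\sum_ap_a(t)^2|t-a|^2,\qquad g=\frac1\kappa\sum_af(a)\,p_a^2,$$

$$Q=\frac{D+(W-1)^2}{2\rho}+\frac{\rho\,(W+1)}2.$$

*Bandwidth and size.* The three series converge locally uniformly, and their partial sums are bounded by $C\rho^{-d}e^{8\Lambda}$. Hence $W,D,g\in\mathcal B_{2\Lambda+2}$ and $Q\in\mathcal B_{4\Lambda+4}$. Moreover,

$$\|g\|_\infty+\|Q\|_\infty\le C\rho^{-2d-1}e^{16\Lambda}.$$

By (C.1), for $n\ge n_0(d,\nu)$ we have $g,Q\in\mathcal B_n$, and this bound is at most $e^n$.

*Domination.* Using $|s|\le s^2/(2\rho)+\rho/2$, we find for every $t\in\mathbb R^d$ that

$$|f(t)-g(t)|\le|W(t)-1|+\frac1\kappa\sum_ap_a(t)^2|t-a|\le Q(t).$$

*Smallness on $E$.* For $t\in E$, Lemma 2.4 gives

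$$\sum_a\big(p_a(t)-q_a(t)\big)^2\big(1+|t-a|^2\big)\le C\rho^{4d}\rho^{-d}\le C\rho^2.$$

The triangle inequality in $\ell^2$ yields $|W(t)-1|\le C\rho$ and $D(t)\le C\rho^2$. Therefore $Q(t)\le C\rho\le Cn^{-1-\varepsilon}$. ∎

## D Proof of Theorem 2.1

Let $E$ be the porous set, let $h=\hat\mu-\mu$, and fix $f$ with $|f|\le1$ and $\operatorname{Lip}f\le1$.

The mass of $\hat\mu$ is at most $C$. In model (L) this follows from the zeroth coefficient. In model (G) it follows from any one pixel, since $\Psi$ is bounded below on $[-1,1]^d$. We may therefore assume that $M$ is large.

**Model (L).** Apply Proposition 2.2 with $n=M$ to the periodic lifts of $E$ and $f$. The function $w=G^2/\int G^2$ is nonnegative and lies in $\mathcal B_2$. By Poisson summation, $\sum_{k\in\mathbb Z^d}w(t+k)=1$. Put

$$\tilde g(t)=\sum_k(gw)(t+k),\qquad\tilde Q(t)=\sum_k(Qw)(t+k).$$

Then $|f-\tilde g|\le\tilde Q$ everywhere, and $\tilde Q\le CM^{-1-\varepsilon}$ on $E$.

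Both functions are trigonometric polynomials whose frequencies satisfy $|k|\le(M+2)/(2\pi)<(M+1)/2$. Their integrals against $h$ therefore vanish, and (2.1) gives the result.

**Model (G).** Write $s=2Bt$, and let $S=\max_{t\in\mathbb I^d}|2Bt|$. Since

$$\Psi(x-t)=\Psi(x)\Psi(t)e^{x\cdot s},$$

the measure $h'=\Psi h$ annihilates $e^{x\cdot s}$ for every grid point $x$.

Interpolate $\zeta\mapsto e^{\zeta s_j}$ at the nodes $X_j$, and evaluate at $\zeta=i\omega$ with $\omega$ real. The result is a linear combination of the functions $e^{xs_j}$, $x\in X_j$, with coefficients independent of $s_j$. By the Hermite–Genocchi formula, it differs from $e^{i\omega s_j}$ by at most

$$\frac{e^SS^M(|\omega|+1)^M}{M!}\le e^Se^{-M}\qquad\text{whenever }|\omega|+1\le\frac M{e^2S}.$$

Multiply these approximations over $j$, and use $\xi\cdot t=\frac12(B^{-1}\xi)\cdot s$. We obtain $c=c(B)\in(0,1/2]$ such that, for large $M$,

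$$|\mathcal Fh'(\xi)|\le Ce^{-M}\qquad\text{for }|\xi|\le cM+2. \tag{D.1}$$

Put $n=cM$. Let $w(t)=G(c_1t)^2$, where $0<c_1\le1$ is chosen so that $w\ge1/2$ on $\mathbb I^d$. For $F\in\mathcal B_n$, the function $Fw$ is integrable and has spectrum in the ball of radius $n+2$. Fourier inversion and (D.1) give

$$\Big|\int Fw\,dh'\Big|\le CM^de^{-M}\|F\|_\infty. \tag{D.2}$$

Extend $f/(w\Psi)$ from $\mathbb I^d$ to a function $f_1$ on $\mathbb R^d$ whose supremum and Lipschitz constant are at most $C$. Apply Proposition 2.2 to $f_1/C$. Then apply (2.1) to the nonnegative measures $w\Psi\mu$ and $w\Psi\hat\mu$. By (D.2),

$$\int f\,dh=\int f_1w\,dh'\le CM^de^{-M}e^{n}+Cn^{-1-\varepsilon}\le CM^{-1-\varepsilon}.\qquad∎$$

## E Proof of Theorem 3.1

Let $h=\hat\mu-\mu$, so that $\|\Psi_\Omega*h\|_{L^1}\le2\delta$. By Wiener's lemma, there is $k\in L^1$ with $\mathcal Fk\cdot\mathcal F\Psi=1$ on a neighborhood of the closed unit ball. Consequently, for $F\in\mathcal B_\Omega$,

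$$\Big|\int F\,dh\Big|=\Big|\int F\cdot(k_\Omega*\Psi_\Omega*h)\Big|\le C\delta\|F\|_\infty. \tag{E.1}$$

Taking $F=1$ shows that $\hat\mu$ has mass at most $C$.

Let $|f|\le1$ and $\operatorname{Lip}f\le1$. Write $f=f_0+f_1$, where $f_0=f*G_\Omega/\int G$. Then $f_0\in\mathcal B_\Omega$ and $|f_0|\le C$, so (E.1) gives $|\int f_0\,dh|\le C\delta$. The remainder satisfies

$$|f_1|\le C/\Omega,\qquad\operatorname{Lip}f_1\le C.$$

If $n<n_0$, the bound $|\int f_1\,dh|\le C/\Omega$ already suffices.

Otherwise, put $\ell=n/\Omega$. Apply Proposition 2.2 to the set $E/\ell$ and the function $t\mapsto f_1(\ell t)/(C\ell)$. Scaling back gives $g,Q\in\mathcal B_\Omega$ with

$$|f_1-g|\le Q,\qquad Q\le\frac{Cn^{-\varepsilon}}\Omega\ \text{ on }E,\qquad\|g\|_\infty+\|Q\|_\infty\le\frac{Cne^n}\Omega.$$

By (2.1), (E.1) and the assumption $\mu(\mathbb R^d\setminus E)\le\delta$,

$$\int f_1\,dh\le\frac C\Omega\big(ne^n\delta+n^{-\varepsilon}\big)\le\frac{Cn^{-\varepsilon}}\Omega,$$

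where we used $\delta\le e^{-2n}$. For the last assertion of the theorem, take $n=\frac12\log(1/\delta)$. ∎

## F Proof of Theorem 3.2

Theorem 3.1 shows that the two alternatives exclude each other. Suppose that the first fails. By dilation invariance, for any $R,\eta>0$ there are $E\in\mathcal E$ and a segment of length $R$ all of whose points lie within $\eta$ of $E$. Let $x_0$ be its center and $v$ its unit direction.

Let $\mathcal F\Psi$ be supported in the ball of radius $b\ge1$, and let $G$ be the one-dimensional version of our fixed function. Write $\delta_x$ for the unit mass at $x$, and put

$$\sigma=c\sum_{m\in\mathbb Z}(-1)^mG(m)\,\delta_{x_0+m\pi v/(2b\Omega)},$$

where $c$ normalizes the total variation to one.

By Poisson summation, $\sum_mG(m)e^{im\theta}=0$ for $\pi/2\le\theta\le3\pi/2$. Hence $\mathcal F\sigma$ vanishes on the ball of radius $b\Omega$, and $\Psi_\Omega*\sigma=0$.

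Discard the atoms with $|m|>m_0$, where $m_0$ is so large that the image changes by at most $\delta/2$ in $L^1$. Choose $R$ so that the remaining atoms lie on the segment, and move each of them by at most $\eta$ into $E$. Translation is continuous in $L^1$, so for small $\eta$ the image changes by at most another $\delta/2$.

Let $\mu$ and $\mu'$ be the negative and positive parts of the resulting measure. For small $\eta$, the test function $(1/(b\Omega)-|t-x_0|)_+$ sees only the atom with $m=0$. It gives $d_{GW}(\mu,\mu')\ge c/(2b\Omega)$. ∎

## G Proofs of Propositions 2.5 and 3.3

**A Cantor set.** In this construction all constants are absolute. Let $0<\gamma\le1/10$, $\lambda=1/\cos\gamma$ and $I=[-\pi/2,\pi/2]$. Define

$$\psi(\theta)=\arcsin(\cos\gamma\,\sin\theta),\qquad\psi_0=\psi/3,\qquad\psi_{\pm1}=(\pm\pi-\psi)/3.$$

The three maps $\psi_e$ send $I$ onto disjoint subintervals of $I$. These are separated by gaps of length $2\gamma/3$ centered at $\pm\pi/6$.

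For a word $\mathbf e$ of length $k$, let $\psi_{\mathbf e}$ be the corresponding composition. We call $I_{\mathbf e}=\psi_{\mathbf e}(I)$ a *cylinder*. Let $E_0$ be the attractor of the three maps, and let $E_1=E_0+\pi\mathbb Z$.

**Distortion.** We claim that, for every word $\mathbf e$,

$$|\psi_{\mathbf e}'(\theta')|\le C|\psi_{\mathbf e}'(\theta)|\qquad\text{whenever }\theta'\in I\text{ and }|\theta|\le\pi/3. \tag{G.1}$$

The derivative

$$\psi'(\theta)=\big(1+\tan^2\gamma/\cos^2\theta\big)^{-1/2}$$

is at most one and decreases with $|\theta|$. With $\Delta(\theta)=\pi/2-|\theta|$, it satisfies $|(\log\psi')'|\le C\gamma^2/\Delta^3$.

Let $\theta_j,\theta_j'$ be the images of $\theta,\theta'$ after $j$ of the maps have been applied. Then $|\theta_j-\theta_j'|\le\pi3^{-j}$. Since $|\psi(\theta)|\le\min\{|\theta|,\pi/2-\gamma\}$, we also have

$$\Delta(\theta_{j+1})\ge\tfrac13\max\{\Delta(\theta_j),\gamma\},\qquad\text{and hence}\qquad\Delta(\theta_j)\ge c\max\{3^{-j},\gamma\}.$$

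The difference $\log\psi'(\theta_j')-\log\psi'(\theta_j)$ is nonpositive if $|\theta_j'|\ge|\theta_j|$. Otherwise it is at most $C\gamma^23^{-j}/\Delta(\theta_j)^3$. Summing over $j$ proves (G.1), because

$$\sum_{j\ge0}\gamma^23^{-j}\min\{3^{3j},\gamma^{-3}\}\le C.$$

It follows from (G.1) that

$$c|I_{\mathbf e}|\le|\psi_{\mathbf e}'(\theta)|\le C|I_{\mathbf e}|\qquad\text{for }|\theta|\le\pi/3. \tag{G.2}$$

**Porosity.** By (G.2), each of the three children of a cylinder $I_{\mathbf e}$ has length at least $c|I_{\mathbf e}|$. Also, the point $\psi_{\mathbf e}(\pi/6)$ is at distance at least $c\gamma|I_{\mathbf e}|$ from $E_1$.

Consider an interval of length $R\le2\pi$. If its middle third misses $E_1$, then its midpoint is at distance at least $R/6$ from $E_1$. Otherwise the interval contains a cylinder, translated by a multiple of $\pi$, of length between $cR$ and $R/3$. In both cases it contains a point at distance at least $c\gamma R$ from $E_1$.

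Thus $E_1$ is $c\gamma$-porous at scales up to $2\pi$. After decreasing $c$, the bounded set $E_1\cap[-\pi,\pi]$ is $c\gamma$-porous at all scales.

Now place either set on the first coordinate axis of $\mathbb R^d$. A segment of length $R$ has a projection of length at least $R/2$, either onto that axis or onto its orthogonal complement. In the first case, one-dimensional porosity applies. In the second, the projection contains a point at distance at least $R/8$ from the origin. When $R\le1$, it also contains a point at distance at least $R/8$ from $\mathbb Z^{d-1}$, which covers the periodic setting.

So the embedded sets are $c\gamma$-porous on lines in the ranges of scales that we need. We choose $\gamma=C\nu$, which is allowed for $\nu\le\nu_0$.

**A signed measure with a spectral gap.** Let $P(x)=\lambda(3x-4x^3)$ and $T_k(\theta)=P^{\circ k}(\sin\theta)$. This is a trigonometric polynomial of degree $3^k$.

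Since $P(\sin\theta)=\lambda\sin3\theta$, we have $T_k(\psi_{\mathbf e}(\theta))=\sin\theta$ for every word of length $k$. The points $\psi_{\mathbf e}(0)+\pi\mathbb Z$ give $2\cdot3^k$ zeros per period. They are therefore all the zeros of $T_k$, and they are simple. They lie in $E_1$, because $\psi_0(0)=0$.

Consider the $2\pi$-periodic measure

$$\tau=\sum_{T_k(\theta)=0}\frac{\delta_\theta}{T_k'(\theta)}.$$

Apply the residue theorem to $e^{ij\theta}/T_k(\theta)$ on a period strip. It shows that the Fourier coefficients of $\tau$ vanish for $|j|<3^k$.

The atom at $\psi_{\mathbf e}(0)$ has absolute mass $|\psi_{\mathbf e}'(0)|\le C|I_{\mathbf e}|$. The cylinders of generation $k$ are disjoint and have length at most $\pi3^{-k}$. Hence $|\tau|$ gives mass at most $C3^{-k}$ to every interval of length $3^{-k}$.

The atom at $0$ has mass $\ell=(3\lambda)^{-k}$. By (G.2), there is no other atom within distance $c\ell$ of it.

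With the one-dimensional $G$ and a small absolute constant $c$, set

$$\sigma=c\,3^k\,G(3^k\theta/4)^2\,\tau.$$

This measure is supported on $E_1$ and has total variation at most one. Its Fourier transform vanishes for $|\xi|<3^k/2$. Its atom at $0$ has mass $c\lambda^{-k}$. Since $\log\lambda\le\gamma^2$, the tent function $f(\theta)=(c\ell-|\theta|)_+$ gives

$$\int f\,d\sigma\ge c\,3^{-k}\lambda^{-2k}\ge c\,(3^k)^{-1-2\gamma^2}. \tag{G.3}$$

**Proof of Proposition 2.5.** Choose $k$ with $M\le3^k<3M$. Periodize $\sigma$ modulo $2\pi$, which can only increase its atom at $0$. Rescale the period to one, and place the measure on the first axis of $\mathbb T^d$.

All its data in model (L) vanish, since $(M-1)/2<3^k/2$. By (G.3), its positive and negative parts are at distance at least $cM^{-1-2\gamma^2}$. This proves the proposition, since $\gamma=C\nu$. ∎

**Proof of Proposition 3.3.** Let $\mathcal F\Psi$ be supported in the ball of radius $b$. Put $n=\frac12\log(1/\delta)$ and $m=\lceil n\rceil$. Let $k$ be the least integer with $3^k/2>bn+2m$. Then $n\le3^k\le C(b)\,n$.

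The measure $(\sin\theta/\theta)^{2m}\sigma$ has the same atom at $0$ as $\sigma$, and its Fourier transform vanishes on $[-bn,bn]$. Its total variation outside $[-\pi,\pi]$ is at most $\pi^{-2m}\le\delta$.

Restrict this measure to $[-\pi,\pi]$, divide it by $\max\{1,\|\Psi\|_{L^1}\}$, and push it forward by $\theta\mapsto(n\theta/\Omega,0,\dots,0)$. Without the restriction its image under $\Phi$ would vanish, so the image has $L^1$ norm at most $\delta$.

Let $\mu$ and $\mu'$ be its negative and positive parts. They are supported on a compact set that is $\nu$-porous on lines at all scales. The rescaled tent function has height $c\ell n/\Omega\le1$, so (G.3) gives

$$d_{GW}(\mu,\mu')\ge c\,\frac n\Omega\,(3^k)^{-1-2\gamma^2}\ge c\,\Omega^{-1}(\log1/\delta)^{-C_0\nu^2}.\qquad∎$$
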